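# Learning Sparse Additive Models under Memory Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how accurately a sparse additive model can be learned from a data stream with bounded memory. The regression function is a sum of $s$ unknown univariate functions of Sobolev smoothness $\alpha>1/2$, placed on unknown coordinates among $d$. With $n$ samples, $p$ passes and $M$ bits of memory, the minimax squared error is
$$s\Big(n\min\Big\{1,\frac{pM}{d}\Big\}\Big)^{-\frac{2\alpha}{2\alpha+1}}+s\Big(\frac sM\Big)^{2\alpha},$$
whenever this quantity is below an inverse polylogarithmic threshold. In particular, one pass and $\tilde O(d+s\,n^{1/(2\alpha+1)})$ bits attain the unconstrained minimax rate within a constant factor, and this much memory is necessary up to logarithms. Online methods that maintain a basis expansion for every coordinate store $d\,n^{1/(2\alpha+1)}$ numbers. Our algorithm tracks a short sketch of each block of the gradient and allows dependent covariates. The lower bound holds for all algorithms, already under a uniform design and Gaussian noise.

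## I. Introduction

We study the regression problem
$$\min_f\ \mathbb E\big[(Y-f(X))^2\big],\qquad Y=f^\star(X)+\varepsilon,\qquad f^\star(x)=c^\star+\sum_{j\in\mathcal S}f_j^\star(x_j),\tag{$\mathcal P$}$$
where $X\in[0,1]^d$, the unknown set $\mathcal S$ has at most $s$ elements, and each $f_j^\star$ has smoothness $\alpha>1/2$. Sec. III-B lists the precise assumptions. Independent samples $(X_i,Y_i)_{i\le n}$ arrive in sequence. The learner may read the sequence $p$ times and may keep only $M$ bits from one sample to the next.

Problem $(\mathcal P)$ is the sparse additive model [1], a basic model of high-dimensional nonparametric learning. Put $\gamma=2\alpha/(2\alpha+1)$. Without a memory limit, the minimax squared error is of order $sn^{-\gamma}+s\log(d/s)/n$ [2]. We ask how much memory this rate requires, and what can be achieved with less. To our knowledge, both questions have been open.

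Penalized batch estimators [1]–[4] keep all $nd$ entries of the data. Stochastic gradient methods [5]–[7] avoid this by expanding each component in $J$ basis functions and updating the $dJ$ coefficients. The minimax rate requires $J\asymp n^{1/(2\alpha+1)}$, so their memory is the product of the dimension and the resolution. They allocate a full expansion to every coordinate because they do not know which coordinates matter.

One could instead treat the expansion as a linear model with $dJ$ features and sparsity $sJ$, and use a memory-bounded method for sparse regression. The sample size of that problem scales with sparsity times dimension divided by memory [8], which is $sdJ^2/M$. We show that the corresponding factor for $(\mathcal P)$ is $sdJ/M$.

Our contributions are the following.

- We give an algorithm whose memory is the sum $\tilde O(d+sJ)$ and which attains the unconstrained rate in one pass, with no logarithmic loss in the error. It also runs with much less than $d$ memory, at a quantified cost.
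- We prove a lower bound for every memory size and every number of passes. For $d$ polynomial in $n$, it shows that $\Omega(d+sJ)$ bits are necessary for the unconstrained rate in one pass.
- Together, the bounds give the tradeoff between error, samples, memory and passes, up to logarithmic factors.

### A. Related Work

The closest results concern two special cases. For a single smooth function, Quan and Lin [9] show that about $n^{1/(2\alpha+1)}$ memory units are necessary and sufficient for the optimal rate. Sieve stochastic gradient methods for univariate and dense additive regression are analyzed in [10], [11]. These works involve no search for relevant coordinates. For sparse linear regression, Steinhardt and Duchi [8] give a memory–sample lower bound and a sketching algorithm for isotropic covariates. There, each relevant coordinate carries a single parameter. In $(\mathcal P)$, a coordinate must be located before the shape of its signal is known.

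Our algorithm combines several known ideas. Tracking an inner expectation with an auxiliary variable is the basis of stochastic compositional gradient descent [5]. Norms are estimated by random signs as in [12]. Sketches have been used to find heavy blocks [13] and to select features from gradients [14]. The use of hard thresholding with an enlarged support, to handle an arbitrary condition number, follows [15].

Lower bounds for finding a planted coordinate under information constraints appear in [16]–[18]. From [17], [18] we take the reduction to a communication protocol and the factorization of its likelihood ratio. Averaging over sign perturbations and using sub-Gaussian scores are techniques from [19], [20]. With one sample per party, our argument would lose the factor $J$. The new step is Lemma 5, which shows that a party holding about $J$ samples conveys hardly more information per bit than a party holding one. Streaming lower bounds for other statistical problems are proved in [21]–[23].

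Sec. II gives two examples, Sec. III states the algorithm and the results, and Sec. IV concludes. All proofs are in the appendices.

**Notation:** Throughout, $n,d\ge2$ and $\Lambda=\lceil\log(nd)\rceil$. The symbol $\|\cdot\|$ denotes the Euclidean, operator or Lebesgue $L^2$ norm, and $\|h\|_P^2=\mathbb E h(X)^2$. A vector $w\in(\mathbb R^J)^d$ has blocks $w_j$, and $w_{\mathcal A}$ is $w$ with the blocks outside $\mathcal A$ set to zero. Constants $c,C>0$ may change between lines and depend only on $\alpha$ and on the design constants $\mu,L$ below. The notation $\tilde O$ hides powers of $\Lambda$.

## II. Motivating Examples

### A. Wide data streams

Suppose that $d=n$, $\alpha=1$ and $s$ is constant. Storing the data takes $n^2$ numbers, and storing a basis expansion takes $n^{4/3}$. By our results, $\tilde O(n)$ bits give the optimal error $n^{-2/3}$ in one pass. With $\sqrt n$ bits, the best one-pass error is $n^{-1/3}$, and about $\sqrt n$ passes are necessary and sufficient to recover $n^{-2/3}$, up to logarithms.

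### B. Dependent covariates

When covariates are correlated, an irrelevant coordinate may predict $Y$ better than a relevant one, so marginal screening can fail. Our guarantee covers such designs.

For example, let $X$ have uniform marginals and a Gaussian copula whose correlation matrix has sparse eigenvalues in $[\mu,L]$. A Hermite expansion writes the variance of an additive function as a sum of quadratic forms in entrywise powers of that matrix. By the Schur product theorem, these powers also have sparse eigenvalues in $[\mu,L]$. Hence Assumption A3 below holds.

## III. Sketched Block Thresholding Method

Let $\phi_{2\ell-1}(x)=\sqrt2\cos(2\pi\ell x)$ and $\phi_{2\ell}(x)=\sqrt2\sin(2\pi\ell x)$. For a resolution $J$, write $\Phi=(\phi_1,\dots,\phi_J)$, so that $\|\Phi(x)\|^2\le2J$. Define
$$f_w(x)=\sum_{j=1}^d\langle w_j,\Phi(x_j)\rangle,\qquad F(w)=\tfrac12\operatorname{Var}\big(f_w(X)-f^\star(X)\big).$$
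We minimize $F$ and fit the intercept at the end.

### A. Algorithm

The $j$-th block of $g=\nabla F(w)$ is $g_j=\operatorname{Cov}(f_w(X)-Y,\Phi(X_j))$. On a batch of $2m$ samples with residuals $e_i=f_w(X_i)-Y_i$, it has the unbiased estimate
$$\hat g_j=\frac1m\sum_{i=1}^m(e_{2i}-e_{2i-1})\,\Phi(X_{2i,j}).\tag{1}$$

The usefulness of coordinate $j$ is measured by $\|g_j\|$. This is a nonlinear function of an expectation, so averaging the norms of individual terms does not estimate it. Tracking the inner average (1) for every $j$ would take $dJ$ numbers. However, it suffices to know $\|\hat g_j\|$ within a constant factor. We therefore track only $y_j=\Omega\hat g_j$, where $\Omega$ is a random sign matrix with $k=O(\Lambda)$ rows. Full blocks are kept for $O(s)$ coordinates. If memory is too small for $d$ sketches, we examine $D$ coordinates at a time.

**Algorithm 1: Sketched Block Thresholding**

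*Input:* $s,L$, resolution $J$, window size $D$, support size $r$, integers $k,q,T$, and batch sizes $m_1,\dots,m_T$.

1. Set $w=0$ and $W=\lceil d/(qD)\rceil$. Split the coordinates into at most $qW$ windows of size at most $D$.
2. For $t=1,\dots,T$:
   - Reserve the next $W+1$ batches of $2m_t$ samples. Draw a fresh $\Omega\in\{\pm k^{-1/2}\}^{k\times J}$ uniformly.
   - *Screen.* Read the first $W$ batches $q$ times, assigning a new window to each reading of a batch. Accumulate $y_j=\Omega\hat g_j$ for $j$ in the window. After the batch, merge the scores $z_j=\|y_j\|$ into a list of the $s$ largest scores of this stage, and erase the sketches. Let $\mathcal B$ be the final set of $s$ coordinates.
   - *Step.* Let $\mathcal U=\{j:w_j\ne0\}\cup\mathcal B$. Compute $\hat g_{\mathcal U}$ on the last batch and set $w^+=w-\hat g_{\mathcal U}/L$.
   - *Prune.* Keep the $r$ blocks of $w^+$ of largest norm, and call the result $w$.
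3. Let $\hat c$ be the average of $Y-f_w(X)$ over the last $\lfloor n/2\rfloor$ samples.

*Output:* $\hat f=\hat c+f_w$.

Numbers are stored in fixed point with $C\Lambda$ bits, and the algorithm outputs zero on overflow. Each sample read costs $\tilde O((D+s)J)$ arithmetic operations.

### B. Assumptions

**A1.** We have $|c^\star|\le1$, and each $f_j^\star$ lies in the Sobolev ellipsoid $\mathcal W_\alpha=\{\sum_\ell\theta_\ell\phi_\ell:\sum_\ell\ell^{2\alpha}\theta_\ell^2\le1\}$.

**A2.** The noise satisfies $\mathbb E[e^{x\varepsilon}\mid X]\le e^{x^2/2}$ for all real $x$.

**A3.** Fix $0<\mu\le1\le L$, and put $\kappa=L/\mu$ and $r=\lceil336\kappa^2s\rceil$. Each coordinate of $X$ has a density bounded by $L$. For every set $\mathcal A$ of at most $r+s$ coordinates and all $h_j\in L^2[0,1]$ with $\int h_j=0$,
$$\mu\sum_{j\in\mathcal A}\|h_j\|^2\le\operatorname{Var}\Big(\sum_{j\in\mathcal A}h_j(X_j)\Big)\le L\sum_{j\in\mathcal A}\|h_j\|^2.$$

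Assumption A3 is a sparse eigenvalue condition. It holds for independent coordinates with densities between $\mu$ and $L$, and for the designs of Sec. II-B. The learner knows $\alpha,s,\mu,L$, but not the law of $X$.

A *$p$-pass, $M$-bit algorithm* has a state in $\{0,1\}^M$. Its next state is any measurable function of the current state, the current sample, the time and an independent random string. Its output is a function of the final state and that string, and need not be additive. Let $\mathcal R(n,M,p)$ be the infimum over such algorithms of the supremum of $\mathbb E\|\hat f-f^\star\|_P^2$ under A1–A3. The free random string only strengthens the lower bound, since Algorithm 1 stores its own random bits.

### C. Rate of Convergence

**Theorem 1 (Upper bound).** *Assume A1–A3. There are constants $C_0,C_1$ with the following property. Fix integers $J,p\ge1$ and $1\le D\le d$, and set*
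$$\beta=\frac1{28\kappa},\quad T=\Big\lceil\frac2\beta\log n\Big\rceil,\quad q=\Big\lceil\frac pT\Big\rceil,\quad N=\frac n{\lceil d/(qD)\rceil},\quad k=\lceil C_0\Lambda\rceil,$$
$$m_t=\lceil C_0sJ\Lambda\rceil+\big\lfloor\tfrac{\beta}{64}N(1-\beta/4)^{T-t}\big\rfloor.$$
*If $N\ge C_1sJ\Lambda^2$, then Algorithm 1 uses at most $p$ passes and $C(D\Lambda^2+sJ\Lambda)$ bits. With probability at least $1-(nd)^{-2}$,*
$$\|\hat f-f^\star\|_P^2\le Cs\Big(J^{-2\alpha}+\frac{J+\Lambda}N\Big).$$
*The same bound holds in expectation if $\hat f$ is clipped to $[-Cs,Cs]$.*

Taking $p=1$, $D=d$ and $J=\lceil n^{1/(2\alpha+1)}\rceil$ gives error $C(sn^{-\gamma}+s\log d/n)$, the rate of the batch estimator in [2].

### D. Optimality

**Theorem 2 (Lower bound).** *For all $1\le s\le d/2$ and $M,p\ge1$,*
$$\mathcal R(n,M,p)\ge cs\left[n^{-\gamma}+\min\Big\{1,\Big(\frac sM\Big)^{2\alpha}\Big\}+\min\Big\{\Big(\frac d{pnM}\Big)^{\gamma},\ \Lambda^{-\frac{4\alpha}{2\alpha-1}}\Big\}\right].$$
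*This holds even if $X$ is uniform on $[0,1]^d$ and $\varepsilon$ is an independent standard Gaussian.*

The first term is classical. The second is the cost of storing the answer, as in [9]. The third is the cost of finding the relevant coordinates, and is the main content of the theorem.

**Corollary 1 (Tradeoff).** *Let $s\le d/2$, $a=\max\{5,4\alpha,4\alpha/(2\alpha-1)\}$, and*
$$n_0=n\min\{1,pM/d\},\qquad \rho=sn_0^{-\gamma}+s(s/M)^{2\alpha}.$$
*If $\rho\le c\Lambda^{-a}$, then $c\rho\le\mathcal R(n,M,p)\le C\Lambda^a\rho$.*

**Corollary 2 (Memory for the minimax rate).** *Let $d\le n^{O(1)}$ and $s\le\min\{d/2,\,cn^\gamma/\Lambda^2\}$. One pass and $O(d\log^2n+sn^{1/(2\alpha+1)}\log n)$ bits suffice for risk $O(sn^{-\gamma})$. As $n\to\infty$, every one-pass algorithm with this risk uses $\Omega(d+sn^{1/(2\alpha+1)})$ bits.*

**Table I. Minimax risk in the range of Corollary 1, up to logarithms**

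| Regime | Limiting resource | Risk |
|---|---|---|
| $M\ge sn_0^{1/(2\alpha+1)}$ and $pM\ge d$ | samples | $sn^{-\gamma}$ |
| $M\ge sn_0^{1/(2\alpha+1)}$ and $pM<d$ | memory for the search | $s(d/(pnM))^\gamma$ |
| $M<sn_0^{1/(2\alpha+1)}$ | memory for the answer | $s(s/M)^{2\alpha}$ |

In the middle regime, the learner does as well as an unrestricted learner that sees a fraction $pM/d$ of the data. This fraction depends on neither the smoothness nor the sparsity.

## IV. Conclusion

The memory needed to learn a sparse additive model at the minimax rate is, up to logarithms, one unit for each candidate coordinate plus the size of the final estimate. Corollary 1 gives the error with less memory or more passes. We have not determined the exact logarithmic factors in the memory, nor treated the range in which the risk exceeds the threshold of that corollary.

## Appendix A: Preliminary Results

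We use four published inequalities.

**Lemma 1.** *The constants in (a) and (b) are absolute.*

*(a) [24] Let $V_1,\dots,V_m$ be i.i.d. vectors with $\|V_i\|\le b$ and $\mathbb E\|V_i\|^2\le v$. With probability at least $1-2e^{-x}$,*
$$\Big\|\frac1m\sum_iV_i-\mathbb EV_1\Big\|^2\le C\Big(\frac{vx}m+\frac{b^2x^2}{m^2}\Big).$$

*(b) [25] Let $A_1,\dots,A_m$ be i.i.d. positive semidefinite $J\times J$ matrices with $\|A_i\|\le b$. With probability at least $1-Je^{-x}$, we have $\|\frac1m\sum_iA_i\|\le C(\|\mathbb EA_1\|+bx/m)$.*

*(c) [12] For fixed $v$ and $\Omega$ as in Algorithm 1, $\frac12\|v\|^2\le\|\Omega v\|^2\le\frac32\|v\|^2$ with probability at least $1-2e^{-k/24}$.*

*(d) [26, Theorem 6.7 and its proof] Let $H$ be a bounded function of independent variables, and let $H_i$ be its infimum over the $i$-th variable. If $\sum_i(H-H_i)^2\le\eta$ everywhere, then $\log\mathbb Ee^{x(H-\mathbb EH)}\le\eta x^2/2$ for $x\ge0$.*

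Let $w^\circ$ collect the first $J$ coefficients of each $f_j^\star$, and put $b_J=sJ^{-2\alpha}$. The remainder $\tau=f^\star-c^\star-f_{w^\circ}$ satisfies
$$F(w^\circ)=\tfrac12\operatorname{Var}\tau(X)\le\tfrac L2b_J,\qquad \sup\tau^2\le2s^2\sum_{\ell>J}\ell^{-2\alpha}\le CsJb_J.\tag{2}$$
The first bound uses A1 and A3. The second uses Cauchy–Schwarz and $\alpha>1/2$.

**Lemma 2.** *Fix $w$ with at most $r$ nonzero blocks, a coordinate $j$, and a constant $b\ge1$. If $sJ\Lambda\le m\le n$, then with probability at least $1-(nd)^{-b}$,*
$$\|\hat g_j-g_j\|^2\le C_b\Big(\frac{J+\Lambda}m+\frac{J\Lambda}m\big(F(w)+b_J\big)\Big).$$

*Proof.* Put $\Delta=w-w^\circ$ and $E=F(w)+b_J$. By A3,
$$\mu\|\Delta\|^2\le\operatorname{Var}f_\Delta(X)\le4F(w)+4F(w^\circ)\le CE.$$
Also $\sup f_\Delta^2\le2J(r+s)\|\Delta\|^2$. Together with (2), this gives
$$\sup\,(f_w-f^\star+c^\star)^2\le CsJE.\tag{3}$$

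Split (1) into a signal part and a noise part. The signal part averages the i.i.d. vectors
$$\big[(f_w-f^\star)(X_{2i})-(f_w-f^\star)(X_{2i-1})\big]\Phi(X_{2i,j}).$$
They have mean $g_j$, second moment at most $8JE$, and squared norm at most $CsJ^2E$. Apply Lemma 1(a) with $x=(b+3)\Lambda$. Since $m\ge sJ\Lambda$, the squared deviation is at most $C_bJ\Lambda E/m$.

The noise part is $\xi=\frac1m\sum_i(\varepsilon_{2i-1}-\varepsilon_{2i})\Phi(X_{2i,j})$. Let $\Gamma=\frac1m\sum_i\Phi(X_{2i,j})\Phi(X_{2i,j})^{\mathsf T}$. The density bound gives $\|\mathbb E\Gamma\|\le L$, so Lemma 1(b) gives $\|\Gamma\|\le C_b$. Given the covariates, every unit projection of $\xi$ is sub-Gaussian with variance proxy $2\|\Gamma\|/m$. A union bound over a $\frac12$-net of the sphere, of size at most $5^J$, gives $\|\xi\|^2\le C\|\Gamma\|(J+x)/m$ with probability at least $1-e^{-x}$.

The total failure probability is at most $(J+3)e^{-x}\le(nd)^{-b}$. ∎

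For the lower bound, fix a nonzero smooth function $\psi$ with compact support in $(0,1)$ such that $|\psi|\le1$ and $\psi(1-z)=-\psi(z)$. Put $c_\psi=\int\psi^2$. Describe $x\in[0,1)$ by its cell $K(x)=\lfloor Jx\rfloor+1$ and its position $Z(x)=Jx-\lfloor Jx\rfloor$ in that cell. For $u\in\{\pm1\}^J$ and $0<\delta\le1$, define
$$h_u(x)=\delta\,u_{K(x)}\,\psi(Z(x)).$$

**Lemma 3.** *We have $\int h_u=0$ and $\|h_u\|^2=c_\psi\delta^2$. If $\delta^2\le cJ^{-2\alpha}$, then $h_u\in\mathcal W_\alpha$.*

*Proof.* The first two claims are immediate. The function $h_u$ is smooth and periodic. For $b=\lceil\alpha\rceil$, Parseval's identity bounds its coefficients by
$$\sum_\ell\theta_\ell^2\le\delta^2,\qquad \sum_\ell\ell^{2b}\theta_\ell^2\le\|h_u^{(b)}\|^2\le C\delta^2J^{2b}.$$
Hölder's inequality gives $\sum_\ell\ell^{2\alpha}\theta_\ell^2\le C\delta^2J^{2\alpha}$. ∎

## Appendix B: Intermediate Results

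We first show that approximate scores suffice for one stage to make progress.

**Lemma 4.** *Consider a stage that starts from $w$, with at most $r$ nonzero blocks, and ends at $w'$. Suppose that for some $\nu>0$ and all $j$,*
$$\|g_j\|/\sqrt2-2\nu\le z_j\le\sqrt{3/2}\,\|g_j\|+3\nu.$$
*Suppose also that $w^+=w-(g_{\mathcal U}+\zeta)/L$, where $\zeta$ is supported on $\mathcal U$ and $\|\zeta_j\|\le2\nu$. Then*
$$F(w')\le(1-\beta)F(w)+\beta F(w^\circ)+6r\nu^2/L.$$

*Proof.* Let $\mathcal A$ be the support of $w$ and let $\Delta=w-w^\circ$. Since $\mathcal B$ holds the $s$ largest scores, there is an injection $\pi:\mathcal S\to\mathcal B$ with $z_j\le z_{\pi(j)}$. Thus $\|g_j\|\le\sqrt3\|g_{\pi(j)}\|+5\sqrt2\,\nu$ for $j\in\mathcal S$, and
$$\|g_{\mathcal A\cup\mathcal S}\|^2\le\|g_{\mathcal A}\|^2+6\|g_{\mathcal B}\|^2+100s\nu^2\le7\|g_{\mathcal U}\|^2+100s\nu^2.$$
Since $F$ is quadratic, A3 gives
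$$F(w)-F(w^\circ)+\tfrac\mu2\|\Delta\|^2\le\langle g,\Delta\rangle\le\tfrac1\mu\|g_{\mathcal A\cup\mathcal S}\|^2+\tfrac\mu4\|\Delta\|^2.$$
Combining the two displays,
$$7\|g_{\mathcal U}\|^2\ge\mu\big(F(w)-F(w^\circ)\big)+\tfrac{\mu^2}4\|\Delta\|^2-100s\nu^2.\tag{4}$$

Next we bound the effect of pruning. If $|\mathcal U|\le r$, then $w'=w^+$. Otherwise the $|\mathcal U|-r$ smallest blocks in $\mathcal U$ are removed. Their mean squared norm is at most the mean over $\mathcal U\setminus\mathcal S$, a set of at least $|\mathcal U|-s$ blocks on which $w^\circ$ vanishes. Since $|\mathcal U|\le r+s$, we have $(|\mathcal U|-r)/(|\mathcal U|-s)\le s/r$. In both cases,
$$\|w'-w^+\|^2\le\frac sr\|w^+-w^\circ\|^2\le\frac{3s}r\Big(\|\Delta\|^2+\frac{\|g_{\mathcal U}\|^2+\|\zeta\|^2}{L^2}\Big).$$

The difference $w'-w$ is supported on $\mathcal U$. By A3 and $3s/r\le1/4$,
$$\begin{aligned}F(w')-F(w)&\le\tfrac L2\|w'-w+g_{\mathcal U}/L\|^2-\tfrac1{2L}\|g_{\mathcal U}\|^2\\&\le L\|w'-w^+\|^2+\tfrac1L\|\zeta\|^2-\tfrac1{2L}\|g_{\mathcal U}\|^2\\&\le\tfrac{3Ls}r\|\Delta\|^2+\tfrac5{4L}\|\zeta\|^2-\tfrac1{4L}\|g_{\mathcal U}\|^2.\end{aligned}$$
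Substitute (4). The coefficient of $\|\Delta\|^2$ becomes $3Ls/r-\mu^2/(112L)\le0$. The error terms total at most $(5(r+s)+4s)\nu^2/L\le6r\nu^2/L$. ∎

We now turn to the lower bound. Let $P_{j,u}$ be the law of $n$ samples with $X$ uniform and $Y=h_u(X_j)+\varepsilon$, where $\varepsilon\sim N(0,1)$. By the antisymmetry of $\psi$, the marginal law of $Y$ does not depend on $(j,u)$. Let $P_0$ be the law under which $X$ is uniform and $Y$ has this marginal but is independent of $X$. We write $\mathbb E_u$ for the uniform average over $u$.

For the rest of this appendix, assume
$$J\Lambda\le n,\qquad\delta^2J\Lambda^2\le c_0,\qquad\frac{\delta^2pnM}{Jd}\le c_0,\tag{5}$$
where $c_0$ is a sufficiently small absolute constant. Cut the stream into consecutive chunks $\mathcal I_1,\dots,\mathcal I_B$ of at most $J\Lambda$ samples, with $B\le2n/(J\Lambda)$.

Write $K_{ij}=K(X_{ij})$ and $Z_{ij}=Z(X_{ij})$. Let $\mathcal C=(Y_i,K_{ij})_{i,j}$. Again by antisymmetry, the cells are uniform and independent of the responses under every $P_{j,u}$. Hence $\mathcal C$ has the same law under $P_0$ and all $P_{j,u}$.

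Put $a_i=1+Y_i^2$. Call $\mathcal C$ *balanced* if
$$\sum_{i\in\mathcal I_t:\,K_{ij}=\ell}a_i\le40\Lambda\qquad\text{for all }t,j,\ell.\tag{6}$$
We have $\mathbb Ee^{a_i/8}\le e^{3/8}\,\mathbb Ee^{\varepsilon^2/4}<3$. So each sum in (6) has moment generating function at most $(1+2/J)^{J\Lambda}\le e^{2\Lambda}$ at $1/8$, and exceeds $40\Lambda$ with probability at most $e^{-3\Lambda}$. There are $BJd\le nd$ sums. Thus $\mathcal C$ is balanced with probability at least $1-e^{-2\Lambda}\ge1-e^{-4}$.

Fix a balanced $\mathcal C$, and let $\mathbb E_0$ denote conditional expectation under $P_0$. Under this law the $Z_{ij}$ are independent and uniform. Under $P_{j,u}$ they remain conditionally independent, and only column $j$ changes. Its $i$-th entry has log-density
$$\delta u_{K_{ij}}Y_i\psi(z)-\tfrac12\delta^2\psi(z)^2+\text{a constant in }z.\tag{7}$$
The oscillation of (7) in $z$ is at most $3\delta\sqrt{a_i}$.

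Let $Z^{tj}=(Z_{ij})_{i\in\mathcal I_t}$, and let $G_{tju}(Z^{tj})$ be the sum of (7) over $i\in\mathcal I_t$. The likelihood ratio of chunk $t$ is $e^{G_{tju}}$. We truncate it using
$$\chi(x)=\begin{cases}e^x,&x\le1,\\ e\,x,&x>1.\end{cases}$$
Note that $0\le\chi(x)\le e^x$, that $|\chi'|\le e$, and that $\chi'$ is $e$-Lipschitz.

**Lemma 5.** *For every $t,j$ and every law $Q$ of $Z^{tj}$,*
$$\mathbb E_u\big(\mathbb E_Q\chi(G_{tju})-\mathbb E_0\chi(G_{tju})\big)^2\le C\delta^2\Lambda\,\mathrm{KL}(Q\,\|\,\mathrm{Unif}).$$

*Proof.* Drop the indices $t,j$. Fix a function $v$ with $\mathbb E_uv(u)^2\le1$, and define
$$H(z)=\mathbb E_u\big[v(u)\chi(G_u(z))\big],\qquad \omega_\ell(z)=\mathbb E_u\big[v(u)\chi'(G_u(z))\,u_\ell\big].$$
The functions $u\mapsto u_\ell$ are orthonormal. Bessel's inequality therefore gives $\sum_\ell\omega_\ell(z)^2\le e^2$ for every $z$.

Let $z'$ differ from $z$ only in entry $i$. Expand $\chi$ to first order and use (7). This gives
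$$|H(z')-H(z)|\le2\delta|Y_i|\,|\omega_{K_i}(z)|+\tfrac e2\delta^2+\tfrac{9e}2\delta^2a_i\le2\delta\sqrt{a_i}\,|\omega_{K_i}(z)|+5e\delta^2a_i.$$
By (6), $\sum_ia_i\omega_{K_i}(z)^2\le40e^2\Lambda$ and $\sum_ia_i^2\le J(40\Lambda)^2$. Consequently,
$$\sum_i\sup_{z_i'}|H(z')-H(z)|^2\le C\delta^2\Lambda+C\delta^4J\Lambda^2\le\eta:=C\delta^2\Lambda,$$
where the last inequality uses (5).

By Lemma 1(d) and the variational formula for relative entropy, for every $x>0$,
$$x(\mathbb E_QH-\mathbb E_0H)\le\mathrm{KL}(Q\|\mathrm{Unif})+\eta x^2/2.$$
Optimizing gives $\mathbb E_QH-\mathbb E_0H\le\sqrt{2\eta\,\mathrm{KL}(Q\|\mathrm{Unif})}$. The supremum of the left side over $v$ is the square root of the quantity in the lemma. ∎

**Lemma 6.** *Under (5), the output of any deterministic $p$-pass, $M$-bit algorithm satisfies*
$$\frac1d\sum_{j=1}^d\mathbb E_u\,\mathrm{TV}\big(P_{j,u}^{\rm out},P_0^{\rm out}\big)\le\frac18.$$

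*Proof.* Let $\Pi$ list the states at the end of every chunk in every pass. It has $pBM$ bits and determines the output. Condition on a balanced $\mathcal C$.

*Step 1: factorization.* The event $\{\Pi=\pi\}$ says that each chunk maps each of its $p$ recorded entry states to the corresponding exit state. It is therefore a product event over chunks. So the chunks are independent given $\Pi$, and the likelihood ratio of $\Pi$ under $P_{j,u}$ relative to $P_0$ is
$$\prod_t\mathbb E_0[e^{G_{tju}}\mid\Pi]\ \ge\ \prod_t\mathbb E_0[\chi(G_{tju})\mid\Pi]=\prod_t(1+A_t-\epsilon_t).\tag{8}$$
Here $\epsilon_t=1-\mathbb E_0\chi(G_{tju})\ge0$ and $A_t=\mathbb E_0[\chi(G_{tju})\mid\Pi]-\mathbb E_0\chi(G_{tju})$. The chunks are independent both with and without conditioning on $\Pi$, so $\mathbb E_0A_tA_{t'}=0$ for $t\ne t'$. Hence
$$\mathbb E_0\Big(\sum_tA_t\Big)^2=\sum_t\mathbb E_0A_t^2=:V_{ju}.$$

*Step 2: truncation error.* Write $G=G_{tju}$. Jensen's inequality gives $\mathbb E_0G\le0$. By (6), the squared oscillations of the terms of $G$ sum to at most $360\delta^2J\Lambda$. Hoeffding's lemma and (5) give
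$$\epsilon_t\le\mathbb E_0[e^G1_{\{G>1\}}]\le e^{-4\Lambda}\,\mathbb E_0e^{(1+4\Lambda)G}\le\exp(-4\Lambda+1125\,\delta^2J\Lambda^3)\le e^{-3\Lambda}.$$
Therefore $\sum_t\epsilon_t\le e^{-2\Lambda}\le e^{-4}$.

*Step 3: total variation.* For any numbers $x_t\ge-1$,
$$\Big(1-\prod_t(1+x_t)\Big)_+\le\Big|\sum_tx_t\Big|+4\sum_tx_t^2.$$
This is trivial if $\sum_tx_t^2>1/4$. Otherwise it follows from $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Total variation is the null expectation of the positive part of one minus the likelihood ratio. By (8), the distance between the two conditional laws of $\Pi$ is thus at most
$$\sqrt{V_{ju}}+8V_{ju}+e^{-4}+8e^{-8}.\tag{9}$$

*Step 4: information.* Apply Lemma 5 to the conditional law of $Z^{tj}$ given $\Pi$, and average over $\Pi$. Let $I_0$ denote mutual information under $P_0$ given $\mathcal C$. The vectors $Z^{tj}$ are independent over all pairs $(t,j)$, so
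$$\sum_j\mathbb E_uV_{ju}\le C\delta^2\Lambda\sum_{t,j}I_0(Z^{tj};\Pi)\le C\delta^2\Lambda\,pBM\le\frac{C\delta^2pnM}J\le Cc_0d.$$

Average (9) over $j$ and $u$ using Jensen's inequality. Since $\mathcal C$ has the same law under all hypotheses, removing the conditioning adds at most $e^{-4}$. The result is at most $\sqrt{Cc_0}+8Cc_0+0.04$, which is at most $1/8$ for small $c_0$. ∎

## Appendix C: Proof of Theorem 1

*Resources.* Choose $C_1$ so that $T\lceil C_0sJ\Lambda\rceil\le N/16$. Then $\sum_tm_t\le N/8$, and the stages use at most $4W\sum_tm_t\le n/2$ samples. Each stage returns to an earlier position $q-1$ times, so there are $1+T(q-1)\le p$ passes. The state consists of $Dk$ sketch entries, $O(sJ)$ other numbers and indices, and the $kJ$ signs of $\Omega$. This is $O(D\Lambda^2+sJ\Lambda)$ bits.

*One stage.* Let $F_t$ be the value of $F$ after stage $t$. The samples of stage $t$ are independent of its starting point, and $\Omega$ is independent of both. Apply Lemma 2 to the at most $2d$ exact estimates (1) of the stage, and Lemma 1(c) to its $d$ sketches. Take $b$ and $C_0$ large enough that all these events, over all stages, hold with probability at least $1-\frac12(nd)^{-2}$. Then every exact estimate in stage $t$ has error at most $\nu_t$, where
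$$\nu_t^2=C\Big(\frac{J+\Lambda}{m_t}+\frac{J\Lambda}{m_t}(F_{t-1}+b_J)\Big)\ge\frac1n.$$

Each stored average involves at most $n$ roundings. With precision $(nd)^{-C}$, and in the absence of overflow, rounding changes each score, each block of $Lw^+$, and $\hat c$ by at most $1/n$. The hypotheses of Lemma 4 therefore hold with $\nu=\nu_t$. For $C_0$ large, the coefficient of $F_{t-1}$ in $6r\nu_t^2/L$ is at most $\beta/2$. Using (2), we obtain
$$F_t\le(1-\beta/2)F_{t-1}+Cb_J+Cs(J+\Lambda)/m_t,\qquad F_0\le Ls/2.\tag{10}$$

*No overflow.* With probability at least $1-\frac14(nd)^{-2}$, all $|\varepsilon_i|\le C\sqrt\Lambda$. If (10) holds through stage $t-1$, then $F_{t-1}\le Cs$, and so $\|w\|^2\le Cs$ as in the proof of Lemma 2. All numbers in the next stage, or in the final averaging step, are then bounded by $(nd)^C$. By induction, no overflow occurs.

*Final error.* We have $(1-\beta/2)^T\le1/n$ and $m_t\ge\frac\beta{64}N(1-\beta/4)^{T-t}$. Unrolling (10) gives
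$$F_T\le\frac{Ls}{2n}+Cb_J+\frac{Cs(J+\Lambda)}N\sum_{i\ge0}\Big(\frac{1-\beta/2}{1-\beta/4}\Big)^i\le Cb_J+\frac{Cs(J+\Lambda)}N.$$

Let $c_w=\mathbb E(f^\star-f_w)(X)$ for the final $w$. Then $\|\hat f-f^\star\|_P^2=2F_T+(\hat c-c_w)^2$. Put $E=F_T+b_J$. By A2, (3) and Lemma 1(a), with probability at least $1-\frac14(nd)^{-2}$,
$$(\hat c-c_w)^2\le C\Big(\frac\Lambda n+\frac{E\Lambda}n+\frac{sJE\Lambda^2}{n^2}\Big)\le C\Big(\frac\Lambda n+E\Big).$$
This proves the high-probability bound.

Finally, A1 gives $\sup|f^\star|\le Cs$. Clipping at this level cannot increase the loss, and it limits the contribution of the failure event to $Cs^2/(nd)^2\le C/n$. ∎

## Appendix D: Proof of Theorem 2 and the Corollaries

In each part we place a prior on $f^\star$ and bound the average risk. We may therefore fix the random string and assume that the algorithm is deterministic. We always take $\delta^2=c_1J^{-2\alpha}$, where $c_1\le\min\{c_0,1/4\}$ is small enough for Lemma 3. It suffices to prove the three terms separately.

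*The first two terms.* Let $f^\star(x)=\sum_{j\le s}h_{u^j}(x_j)$, with $U=(u^1,\dots,u^s)$ uniform on $\{\pm1\}^{sJ}$. The $sJ$ bumps in this sum are orthogonal. Let $\hat U$ record the signs of the inner products of $\hat f$ with the unsigned bumps. With $d_H$ denoting Hamming distance,
$$\|\hat f-f^\star\|^2\ge\frac{c_\psi\delta^2}J\,d_H(\hat U,U).\tag{11}$$

First take $J=\lceil n^{1/(2\alpha+1)}\rceil$. Two laws that differ in one sign have divergence $2nc_\psi\delta^2/J\le1/2$, and so total variation at most $1/2$. Each sign is therefore wrong with probability at least $1/4$. By (11), the risk is at least $csn^{-\gamma}$.

Next take $J=\lceil8M/s\rceil$. The vector $\hat U$ has at most $2^M$ possible values. Hoeffding's inequality and a union bound give
$$\Pr\big(d_H(\hat U,U)\le sJ/4\big)\le2^Me^{-sJ/8}\le2/e.$$
By (11), the risk is at least $cs\min\{1,(s/M)^{2\alpha}\}$.

*The third term.* Take
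$$J=\Big\lceil\max\big\{(pnM/d)^{1/(2\alpha+1)},\ \Lambda^{2/(2\alpha-1)}\big\}\Big\rceil.$$
We must show that the risk is at least $csJ^{-2\alpha}$. If $J\Lambda>n$, then $n<J^{\alpha+1/2}$, so $J^{-2\alpha}\le n^{-\gamma}$ and the first term already proves this. Otherwise all three conditions in (5) hold.

Draw distinct coordinates $j_1,\dots,j_s$ uniformly, draw independent uniform sign vectors $u^1,\dots,u^s$, and set $f^\star(x)=\sum_ih_{u^i}(x_{j_i})$. Let $\hat f_j$ be the orthogonal projection of $\hat f$ onto the mean-zero functions of $x_j$. These subspaces are mutually orthogonal, and the $s$ components are exchangeable. Hence
$$\mathbb E\|\hat f-f^\star\|^2\ge s\,\mathbb E\|\hat f_{j_s}-h_{u^s}\|^2\ge sc_\psi\delta^2\,\Pr\big(\langle\hat f_{j_s},h_{u^s}\rangle\le0\big).\tag{12}$$

Condition on the first $s-1$ components, and let $f^-$ be their sum. Consider the algorithm that adds $f^-(X_i)$ to each response and then runs the original algorithm. It also has $p$ passes and $M$ bits. Its output under $P_{j_s,u^s}$ has the law of the original output under $f^\star$.

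Under $P_0$, its output is independent of $u^s$. Since $h_{-u}=-h_u$, the event in (12) then has probability at least $1/2$. The coordinate $j_s$ is uniform over at least $d/2$ values. By Lemma 6, replacing $P_0$ with $P_{j_s,u^s}$ changes the average probability by at most $2\cdot\frac18$. Thus (12) is at least $sc_\psi\delta^2/4$. ∎

*Proof of Corollary 1.* The condition on $\rho$ makes both caps in Theorem 2 inactive, which gives the lower bound.

For the upper bound, the same condition gives $M\ge Cs\Lambda^2$ and $n_0\ge1$. With a small constant $c'$, choose
$$D=\min\{d,\lfloor c'M/\Lambda^2\rfloor\},\qquad J=\min\big\{\lceil n_0^{1/(2\alpha+1)}\rceil,\ \lfloor c'M/(s\Lambda)\rfloor\big\}.$$
Both are positive, and Algorithm 1 fits in $M$ bits. Since $q\ge cp/\Lambda$, we have $N\ge cn_0/\Lambda^3$. Thus $sJ\Lambda^2/N\le C\Lambda^5\rho\le1/C_1$, so Theorem 1 applies. It gives risk at most $C(\Lambda^4+\Lambda^{2\alpha})\rho$. ∎

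*Proof of Corollary 2.* Sufficiency is Theorem 1 with $D=d$ and $J=\lceil n^{1/(2\alpha+1)}\rceil$. For necessity, both caps in Theorem 2 are of larger order than $n^{-\gamma}$. Risk $O(sn^{-\gamma})$ therefore forces $(s/M)^{2\alpha}=O(n^{-\gamma})$ and $d/(nM)=O(1/n)$. ∎
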